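# How Many Reads Does the Multiplicity Matrix Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Levenshtein's sequence reconstruction problem, a codeword is recovered from distinct reads, each containing at most $t$ substitutions. This is always possible from $N+1$ reads, where $N$ is the largest intersection of two error balls. Soft decoders summarize reads in a *multiplicity matrix*, which counts the symbols seen at each coordinate. We ask how many reads are needed if only this matrix is kept. For every $q$-ary code of length $n$ and minimum distance $d$, and all $d/2\le t<n$, we find the exact answer $H+1$ and attain it with $d$ calls to an errors-and-erasures decoder. We prove that $H\le\frac32N$, and that the constant $\frac32$ is sharp for binary codes. For $q\ge3$ and $d\ge2$, we have $H>N$ exactly when $\ell=t-\lfloor\frac{d-1}{2}\rfloor$ is at least $2$. Finally, joint counts on $\mathcal O(\sqrt\ell)$ coordinates at a time always determine the codeword from $N+1$ reads, and this order is necessary when $q\ge4$ and $t<d$.

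## I. Introduction

In the model of Levenshtein [1], a codeword $\boldsymbol c$ of a code $\mathcal C\subseteq\Sigma^n$, where $\Sigma=\{0,\dots,q-1\}$, is read many times. The receiver obtains a set $Y$ of distinct words from the Hamming ball $B_t(\boldsymbol c)$ and must find $\boldsymbol c$. Throughout, $q\ge2$, the minimum distance of $\mathcal C$ is exactly $d$, and
$$d/2\le t<n,\qquad \ell\triangleq t-\left\lfloor\tfrac{d-1}{2}\right\rfloor\ge1 .$$
For smaller $t$ one read suffices, and for larger $t$ reconstruction is impossible.

**Lemma 1** ([1]). *Among pairs of words at distance at least $d$, the size of $B_t(\boldsymbol c)\cap B_t(\boldsymbol c')$ is largest at distance exactly $d$.*

Denote this size by $N=N_{n,q}(t,d)$. In the worst case, $N+1$ reads are necessary and sufficient. We call this *Levenshtein's bound*.

Singhvi, Con, Kiah and Yaakobi [2] reconstruct Reed–Solomon (RS) codes by turning reads into a multiplicity matrix and applying the Koetter–Vardy (KV) algorithm [3]. Up to scaling, their matrix is the following.

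**Definition 1.** The *multiplicity matrix* $M(Y)$ is the $q\times n$ matrix with entries $m_{\alpha,i}=|\{\boldsymbol y\in Y:y_i=\alpha\}|$. The *score* of a word $\boldsymbol x$ is $\mathcal S_M(\boldsymbol x)=\sum_i m_{x_i,i}$.

The matrix can be accumulated in one pass with $nq$ counters, whereas $Y$ may be exponentially large. However, it forgets which symbols came from the same read, and the decoder of [2] returns to the reads to choose among its candidates. We determine what it costs to discard the reads and keep only $M(Y)$.

### A. Existing Reconstruction Decoders

*1) Majority decoding.* For $d=1$, Levenshtein [1] proved that coordinatewise majority succeeds with $N+1$ reads, so the matrix loses nothing. Majority with a threshold was developed for codes by Abu-Sini and Yaakobi [4], and for larger alphabets by Junnila, Laihonen and Lehtilä [5]. Such decoders produce candidates and then test them against the reads. Wang, Yaakobi and Zhang [6] gave decoders for binary codes under a different hypothesis, a lower bound on the sum of the distances between the reads.

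*2) Soft decoding and list decoding.* The decoder of [2] works with $N+1$ reads for a range of radii extending beyond the Johnson radius. One can also list decode a single read, for instance with the recent algorithm of [9]. Both approaches finish by testing a list against $Y$. Singhvi, Kiah and Yaakobi [8] instead select the candidate of highest score, but their errors are random.

*3) Limits of majority.* The work closest to our question is by Papadopoulou, Yehezkeally, Rameshwar and Wachter-Zeh [7]. For uncoded binary words with *exactly* $t$ errors per read, they show that majority can need more reads than an optimal decoder. We are not aware of earlier work on the worst-case performance of all decoders that see only $M(Y)$ when $d>1$.

### B. Our Results

We also consider counts of patterns on several coordinates.

**Definition 2.** The *order-$s$ multiplicities* of $Y$ record, for every set of at most $s$ coordinates and every pattern on it, the number of reads showing that pattern. We say that *$K$ reads are ambiguous at order $s$* if there are distinct $\boldsymbol c,\boldsymbol c'\in\mathcal C$ and $K$-element sets $Y\subseteq B_t(\boldsymbol c)$, $Y'\subseteq B_t(\boldsymbol c')$ with the same order-$s$ multiplicities.

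Order $1$ corresponds to the multiplicity matrix. Let $V(x)=\sum_{0\le i\le x}\binom{n-d}{i}(q-1)^i$, which is zero for $x<0$. With $0^0=1$, define for integers $j$ and $J$
$$A_j=\sum_{\substack{a,b\ge0,\ a+b\le d\\ b-a=j}}\frac{d!\,(q-2)^{d-a-b}}{a!\,b!\,(d-a-b)!}\,V(t-d+b),\qquad G(J)=\sum_{j<J}(J-j)A_j, \tag{1}$$
and put
$$H=H_{n,q}(t,d)\triangleq\min_{1\le J\le d}\left\lfloor \frac{G(J)}{J}\right\rfloor .$$

An *errors-and-erasures decoder* returns a codeword or fails, and it corrects $E$ errors and $F$ erasures whenever $2E+F<d$. Our first theorem says that exactly $H+1$ reads are needed.

**Theorem 1.**

1. *For every $1\le K\le H$, $K$ reads are ambiguous at order $1$.*
2. *If $\boldsymbol c\in\mathcal C$, $Y\subseteq B_t(\boldsymbol c)$ and $|Y|>H$, then $\boldsymbol c$ can be computed from $M(Y)$ with $d$ calls to an errors-and-erasures decoder and $\mathcal O(nq+nd+n\log n)$ further integer operations.*

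Our main result compares this number with Levenshtein's bound, uniformly in all parameters.

**Theorem 2.**

1. *We have $N\le H\le\frac32N$.*
2. *The constant is sharp. If $q=2$, $d$ is odd, $d\to\infty$, $n-d\to\infty$ and $\frac{t-d/2}{n-d}\to\frac14$, then $H/N\to\frac32$.*
3. *For $q\ge3$, we have $H=N$ if and only if $d=1$ or $\ell=1$.*
4. *For $q\ge3$ and $t<d$, we have $(1-\eta)H\le N$, where $\eta=\left(\frac{2t-d}{(d-t+1)(q-2)}\right)^2$.*

**Remark 1.** Consider an RS code with $q\ge3$, $\ell\ge2$ and $t\le(1-\varepsilon)d$, for a fixed $\varepsilon>0$. Then
$$N<H\le\bigl(1+\mathcal O_\varepsilon(q^{-2})\bigr)N .$$
Hence no processing of $M(Y)$ alone, by the KV algorithm or otherwise, attains Levenshtein's bound. On the other hand, an $\mathcal O_\varepsilon(q^{-2})$ fraction of extra reads removes the need to store the reads or to list decode.

As a small example with $t=d$, take the $[3,2]_3$ RS code and $t=2$. Here $(A_{-2},\dots,A_2)=(1,2,7,6,3)$, $N=13$ and $H=14$. Any $14$ reads determine the codeword, but their matrix need not.

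The last theorem shows how much must be added to the matrix to close the gap.

**Theorem 3.**

1. *If $s\ge\sqrt{2\ell-1}$ is an odd integer and $K>N$, then $K$ reads are not ambiguous at order $s$.*
2. *If $q\ge4$, $t<d$ and $1\le s\le\frac14\sqrt\ell$, then $N+1$ reads are ambiguous at order $s$.*

**Remark 2.** For RS codes with $q\ge4$ and $d/2\le t<d$, the least order that attains Levenshtein's bound is therefore $\Theta(\sqrt\ell)$. Theorem 3 concerns uniqueness and makes no claim about running time.

### C. Comparing Two Codewords

Permuting the coordinates, and the symbols within each coordinate, preserves all the notions above. Thus, for a pair of words at distance $d$, we may and do assume
$$\boldsymbol c=0^n,\qquad \boldsymbol c'=1^d0^{n-d}.$$
Let $I=B_t(\boldsymbol c)\cap B_t(\boldsymbol c')$, so that $|I|=N$, and let
$$\Delta(\boldsymbol y)=d(\boldsymbol y,\boldsymbol c')-d(\boldsymbol y,\boldsymbol c),\qquad \Delta(Y)=\sum_{\boldsymbol y\in Y}\Delta(\boldsymbol y).$$
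For $M=M(Y)$ we have $\Delta(Y)=\mathcal S_M(\boldsymbol c)-\mathcal S_M(\boldsymbol c')$.

Suppose that the first $d$ coordinates of $\boldsymbol y$ contain $a$ ones and $b$ zeros. Then $\Delta(\boldsymbol y)=b-a$, and $\boldsymbol y\in B_t(\boldsymbol c)$ exactly when its other coordinates have weight at most $t-d+b$. So $A_j$ counts the words of $B_t(\boldsymbol c)$ with $\Delta=j$.

Let $\sigma$ interchange the symbols $0$ and $1$ in the first $d$ coordinates. It interchanges the two balls and negates $\Delta$. Every word of $B_t(\boldsymbol c)$ with $\Delta\le0$ lies in $I$. Therefore
$$\Delta(I)=0,\qquad N=A_0+2\sum_{j<0}A_j=G(1)-G(-1). \tag{2}$$

## II. Reconstructing from the Multiplicity Matrix Alone

We first find how many reads force $\boldsymbol c$ to outscore $\boldsymbol c'$. We then show that no other test on the matrix does better, and finally give the decoder.

**Lemma 2.** *A $K$-element set $Z\subseteq B_t(\boldsymbol c)$ with $\Delta(Z)\le0$ exists if and only if $K\le H$. Moreover, $JH\le G(J)$ for every integer $J\ge1$.*

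*Proof.* If $\Delta(Z)\le0$, then for all $J\ge1$,
$$J|Z|\le\sum_{\boldsymbol y\in Z}(J-\Delta(\boldsymbol y))\le G(J). \tag{3}$$
In particular, $|Z|\le H$.

Conversely, list the ball in nondecreasing order of $\Delta$. Let $U$ be the length of the longest initial segment with nonpositive sum. Shorter initial segments also have nonpositive sum, since their averages are no larger. As $t<n$, each coordinate shows $0$ more often than $1$ over the whole ball. Hence $\Delta(B_t(\boldsymbol c))>0$, and the list has a $(U+1)$st word. Its value $J$ satisfies $1\le J\le d$.

The set $Z'$ of the first $U+1$ words contains all words of the ball with $\Delta<J$ and none with $\Delta>J$. Thus
$$G(J)=J(U+1)-\Delta(Z')<J(U+1),$$
so $H\le U$. The last assertion is (3) with $|Z|=H$. ∎

Lemma 2 controls one linear function of the matrix. The next lemma makes all entries agree, without losing a read.

**Lemma 3.** *For every $K\le H$, there are $K$-element sets $Y\subseteq B_t(\boldsymbol c)$ and $Y'\subseteq B_t(\boldsymbol c')$ with $M(Y)=M(Y')$.*

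*Proof.* Set $\chi(0)=1$, $\chi(1)=-1$, and $\chi=0$ on other symbols. For $Z\subseteq B_t(\boldsymbol c)$ and $i\le d$, let $\delta_i=\sum_{\boldsymbol y\in Z}\chi(y_i)$, so that $\Delta(Z)=\sum_{i\le d}\delta_i$. We use two moves, both of which preserve $|Z|$ and keep $Z$ inside $B_t(\boldsymbol c)$.

*Correction.* If $\delta_i<0$, some $\boldsymbol y\in Z$ with $y_i=1$ leaves $Z$ when $y_i$ is changed to $0$. Otherwise, this change would inject the words of $Z$ with $y_i=1$ into those with $y_i=0$. Replace $\boldsymbol y$ by the changed word. This raises $\delta_i$ by $2$.

*Transposition.* Suppose $\delta_i>\delta_j$, and let $\tau$ transpose coordinates $i$ and $j$. The words of $Z\cap\tau Z$ contribute zero in total to $\delta_i-\delta_j$. So some $\boldsymbol y\in Z$ has $\tau\boldsymbol y\notin Z$ and $\gamma\triangleq\chi(y_i)-\chi(y_j)\in\{1,2\}$. Replace $\boldsymbol y$ by $\tau\boldsymbol y$. This preserves $\Delta(Z)$ and lowers $\sum_h\delta_h^2$ by $2\gamma(\delta_i-\delta_j-\gamma)$.

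By Lemma 2, we can choose $Z$ minimizing $\sum_h\delta_h^2$ among the $K$-element subsets of $B_t(\boldsymbol c)$ with $\Delta(Z)\le0$. Transposition shows that no two $\delta_i$ differ by $3$ or more. If some $\delta_i\ge2$, another would be at most $-1$, which is impossible. If some $\delta_i\le-2$, all would be nonpositive, and a correction would lower the sum of squares while keeping $\Delta(Z)\le0$. Hence every $\delta_i$ lies in $\{-1,0,1\}$.

Match each coordinate with $\delta_i=1$ to a different coordinate with $\delta_j=-1$, and apply a transposition to each pair in turn. Minimality excludes $\gamma=1$. So each move changes $(y_i,y_j)$ from $(0,1)$ to $(1,0)$ and produces another minimizer. Afterwards, apply one correction at every unmatched coordinate with $\delta_j=-1$. Call the resulting set $Y$.

In each of the first $d$ columns, the counts of $0$ and $1$ have now been interchanged, and all other counts are unchanged. Thus $M(Y)=M(\sigma Z)$, and we take $Y'=\sigma Z$. ∎

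The decoder is Forney's generalized minimum distance decoder [10], applied to the counts.

> **Algorithm 1: Matrix decoder**
>
> **Input:** A multiplicity matrix $M$. **Output:** A codeword.
>
> 1. For each $i$, let $z_i$ be a most frequent symbol in column $i$, and let $g_i\ge0$ be the difference between the two largest entries of that column.
> 2. Order the coordinates by nondecreasing $g_i$.
> 3. For $F=0,\dots,d-1$, erase the first $F$ coordinates of $\boldsymbol z$ in this order and run the errors-and-erasures decoder.
> 4. Return the codeword of highest score among those found.

The following guarantee is of the type given by Forney [10] and by Taipale and Pursley [11]. We include a proof for completeness.

**Proposition 1.** *Let $\boldsymbol c\in\mathcal C$. If $\mathcal S_M(\boldsymbol c)>\mathcal S_M(\boldsymbol x)$ for every $\boldsymbol x\in\Sigma^n$ at distance exactly $d$ from $\boldsymbol c$, then Algorithm 1 returns $\boldsymbol c$.*

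*Proof.* Let $\mu_i=m_{c_i,i}-\max_{\alpha\ne c_i}m_{\alpha,i}$. By hypothesis, any $d$ of the $\mu_i$ have positive sum. By averaging, so does any larger collection. Hence $\boldsymbol c$ outscores every other codeword, and it remains to show that Step 3 finds it.

Put $\xi_i=g_i$ if $z_i=c_i$, and $\xi_i=-g_i$ otherwise. Then $\xi_i\ge\mu_i$. Sorting these numbers as $\xi_{(1)}\le\dots\le\xi_{(n)}$, we get $\xi_{(1)}+\dots+\xi_{(d)}>0$. So $\xi_{(h)}+\xi_{(d+1-h)}>0$ for some $h\le(d+1)/2$. For $\theta=\max\{0,-\xi_{(h)}\}$, it follows that $\xi_{(h)}\ge-\theta$ and $\xi_{(d+1-h)}>\theta$.

Erase the $F$ coordinates with $g_i\le\theta$, which form an initial segment in Step 2. If $E$ errors remain, then
$$E=|\{i:\xi_i<-\theta\}|\le h-1,\qquad E+F=|\{i:\xi_i\le\theta\}|\le d-h .$$
Thus $2E+F\le d-1$, so Step 3 makes this call and obtains $\boldsymbol c$. ∎

*Proof of Theorem 1.* Part 1 is Lemma 3, applied to two codewords at distance $d$. If $|Y|>H$, Lemma 2 shows that $\boldsymbol c$ outscores every word at distance $d$ from it, so Proposition 1 applies. Apart from the decoder calls, Step 1 takes $\mathcal O(nq)$ operations, Step 2 takes $\mathcal O(n\log n)$, and Steps 3 and 4 take $\mathcal O(nd)$. ∎

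## III. Comparing with Levenshtein's Bound

By Lemma 2, we must bound the size of a set on which $\Delta$ has nonpositive mean. This resembles Grünbaum's inequality [12], which rests on log-concavity. The sequence $(A_j)$ need not be log-concave, as the example in Remark 1 shows. It does have a weaker property.

**Definition 3.** A nonnegative sequence $(x_j)_{j\in\mathbb Z}$, vanishing for all sufficiently negative $j$, is *two-step log-concave* if $x_{i-2}x_j\le x_ix_{j-2}$ whenever $i\le j$.

The next lemma is proved in the Appendix by a rearrangement argument.

**Lemma 4.** *The sequence $(A_j)$ is two-step log-concave.*

### A. The Constant 3/2

**Proposition 2.** *Let $r=G(-1)/G(1)$. Then $0\le r<1$, and for every integer $i\ge0$,*
$$(2i+1)\,r^i(1-r)\,H\le N .$$

*Proof.* Since $N>0$, (2) gives $0\le r<1$ and $N=(1-r)G(1)$.

Two-step log-concavity passes from $(x_j)$ to its partial sums $X_j=\sum_{u\le j}x_u$. Indeed, for $i\le j$,
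$$X_iX_{j-2}-X_{i-2}X_j=\sum_{u\le i<v\le j}(x_ux_{v-2}-x_{u-2}x_v)\ge0 .$$
Since $G(J+1)=\sum_{u\le J}\sum_{j\le u}A_j$, Lemma 4 shows that $G$ is two-step log-concave. In particular, $rG(J)\le G(J-2)$ for $J\ge1$, and so $r^iG(2i+1)\le G(1)$. The claim follows from the inequality $(2i+1)H\le G(2i+1)$ of Lemma 2. ∎

*Proof of Theorem 2, part 1.* Since $\Delta(I)=0$, Lemma 2 gives $N\le H$.

Let $\varphi_i(x)=(2i+1)x^i(1-x)$. By Proposition 2, it suffices to find $i$ with $\varphi_i(r)\ge\frac23$. Put $r_{-1}=0$ and $r_i=\frac{2i+1}{2i+3}$ for $i\ge0$. Then $\varphi_0(0)=1$, and for $i\ge0$,
$$\varphi_i(r_i)=\varphi_{i+1}(r_i)=2r_i^{\,i+1}.$$
With $y=\frac1{2i+2}\le\frac12$, we have
$$\ln r_i^{-(i+1)}=\frac1{2y}\ln\frac{1+y}{1-y}=1+\frac{y^2}3+\frac{y^4}5+\cdots\le\ln3,$$
because the series increases with $y$ and equals $\ln 3$ at $y=\frac12$. Hence $\varphi_i\ge\frac23$ at both ends of $[r_{i-1},r_i]$. Being log-concave, $\varphi_i$ is at least $\frac23$ on the whole interval. These intervals cover $[0,1)$. ∎

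*Proof of Theorem 2, part 2.* Here $A_j=0$ for even $j$, while for odd $j$,
$$A_j=\binom d{(d-j)/2}\,V\!\left(t-\frac{d-j}2\right).$$
If $x/(n-d)\to\frac14$, then $\binom{n-d}{x-1}/\binom{n-d}{x}\to\frac13$. Dominated convergence gives $V(x)/\binom{n-d}x\to\sum_{i\ge0}3^{-i}$, and thus $V(x-1)/V(x)\to\frac13$. Since $d\to\infty$, it follows that $A_{j-2}/A_j\to\frac13$ for each fixed odd $j$.

By Lemma 4, $A_{j-2}\le(A_{-1}/A_1)A_j$ for all $j\le1$. Dominated convergence therefore gives
$$\frac{\sum_{j<0}A_j}{A_{-1}}\to\frac32,\qquad \frac{\sum_{j<0}|j|A_j}{A_{-1}}\to\sum_{i\ge0}\frac{2i+1}{3^i}=3,\qquad \frac{A_1}{A_{-1}}\to3 .$$
By (2), $N/A_{-1}\to3$. Now take all words of the ball with $\Delta<0$, together with $\min\{A_1,\sum_{j<0}|j|A_j\}$ of its words with $\Delta=1$. This set has nonpositive sum and size $(\frac92+o(1))A_{-1}$. Lemma 2 and part 1 yield $H/N\to\frac32$. ∎

### B. Nonbinary Alphabets

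*Proof of Theorem 2, part 3.* On $B_t(\boldsymbol c)$ we have $\Delta\ge\max\{-d,d-2t\}$. If $d=1$ or $\ell=1$, this is at least $-1$. Then $G(-1)=0$ and $H\le G(1)=N$.

Now let $d\ge2$ and $\ell\ge2$. Take a word $\boldsymbol w$ with $\lfloor d/2\rfloor+1$ zeros and $\lfloor d/2\rfloor-1$ ones among its first $d$ coordinates, and zeros after coordinate $d$. Its distance to $\boldsymbol c'$ is $\lceil d/2\rceil+1\le t$, and $\Delta(\boldsymbol w)=2$. So $\boldsymbol w\in I$.

Next, put $a=\max\{0,d-t-1\}$. Consider the words whose first $d$ coordinates consist of $a$ ones, $a+1$ zeros and $d-2a-1\ge1$ twos, and whose other coordinates have weight $t-d+a+1$. This weight lies in $[0,n-d]$, so there are at least two such words. Each is at distance $t$ from $\boldsymbol c$ and $t+1$ from $\boldsymbol c'$. Replacing $\boldsymbol w$ in $I$ by two of them gives $N+1$ words of $B_t(\boldsymbol c)$ with sum zero. By Lemma 2, $H>N$. ∎

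*Proof of Theorem 2, part 4.* Let $j\le0$. In (1), every nonzero term of $A_{j-2}$ has an index $(a+2,b)$ with $a=b-j\ge b\ge d-t$. Its ratio to the term $(a,b)$ of $A_j$ is
$$\frac{(d-a-b)(d-a-b-1)}{(a+1)(a+2)(q-2)^2}\le\eta .$$
Hence $G(-1)=\sum_{j\le0}(1-j)A_{j-2}\le\eta\,G(1)$. Apply Proposition 2 with $i=0$. ∎

## IV. Closing the Gap Using Higher-Order Multiplicities

### A. A Sufficient Order

We use Chebyshev polynomials, as in the approximate inclusion–exclusion of Linial and Nisan [13].

*Proof of Theorem 3, part 1.* In this proof only, $\boldsymbol c$ and $\boldsymbol c'$ are any two distinct codewords, and $I$ is the intersection of their balls. Put $u=t-d(\boldsymbol y,\boldsymbol c)$, $v=t-d(\boldsymbol y,\boldsymbol c')$ and $L=2\ell-1$. The triangle inequality gives $u+v\le2t-d\le L$.

Let $T_s$ be the Chebyshev polynomial of degree $s$, and let $p(x)=\frac12T_s(1-2x/L)$. Then $|p|\le\frac12$ on $[0,L]$. Since $s$ is odd, $p\le\frac12$ on all of $[0,\infty)$. Since $T_s(1+z)\ge1+s^2z$ for $z\ge0$, and $s^2\ge L$, we also have $p\ge\frac32$ on $(-\infty,-1]$. Thus $P(\boldsymbol y)=p(v)-p(u)$ satisfies
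$$|P|\le1\ \text{ on } I,\qquad P\ge1\ \text{ on } B_t(\boldsymbol c)\setminus I,\qquad P\le-1\ \text{ on } B_t(\boldsymbol c')\setminus I .$$

Suppose that the $K$-element sets $Y\subseteq B_t(\boldsymbol c)$ and $Y'\subseteq B_t(\boldsymbol c')$ have the same order-$s$ multiplicities. The function $P$ is a linear combination of functions of at most $s$ coordinates, so $\sum_YP=\sum_{Y'}P$. By Lemma 1,
$$2K=\sum_Y(1-P)+\sum_{Y'}(1+P)\le\sum_I(1-P)+\sum_I(1+P)=2|I|\le2N. \qquad ∎$$

### B. Constructing Ambiguous Sets of Reads

Call a real function on words *$s$-null* if it sums to zero over the words showing any given pattern on at most $s$ coordinates. We first build such a function and then turn it into two sets of distinct reads. The use of scaled squares as nodes comes from Špalek's dual polynomial for OR [14].

**Lemma 5.** *Let $\nu=4s^2$. There is an $s$-null function $\phi:\{0,2\}^\nu\times\{1,2\}^\nu\to\mathbb Z$ with $|\phi|\le2^{18s^2}$ such that:*

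1. *every word with $\phi>0$ contains a $0$, and every word with $\phi<0$ contains a $1$;*
2. *the words containing both $0$ and $1$ contribute less than half of $\sum_{\boldsymbol x}|\phi(\boldsymbol x)|$.*

*Proof.* Let $W=\{0,1\}\cup\{4i^2:1\le i\le s\}$. For $w\in W$, let $\psi(w)$ be proportional to $\prod_{w'\in W\setminus\{w\}}(w-w')^{-1}$, normalized by $\psi(0)=1$. These are the coefficients of a divided difference on $s+2$ nodes, so $\sum_w\psi(w)f(w)=0$ for every polynomial $f$ of degree at most $s$. The identity
$$i^2\prod_{1\le j\le s,\ j\ne i}|i^2-j^2|=\frac{(s+i)!\,(s-i)!}{2}$$
gives
$$|\psi(4i^2)|=\frac2{4i^2-1}\cdot\frac{\binom{2s}{s+i}}{\binom{2s}s},\qquad\text{so}\qquad \sum_{i=1}^s|\psi(4i^2)|<\sum_{i\ge1}\frac2{4i^2-1}=1. \tag{4}$$

Let $U_w$ be the uniform distribution on the words of $\{0,2\}^\nu$ with $w$ zeros. Let $U'_w$ be the uniform distribution on the words of $\{1,2\}^\nu$ with $w$ ones. Under either, the probability of a pattern on at most $s$ coordinates is a polynomial in $w$ of degree at most $s$. Hence $\sum_w\psi(w)U_w$ and $\sum_w\psi(w)U'_w$ are $s$-null, and so is
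$$\phi_0=\sum_{w\in W}\psi(w)\,\bigl(U_1\otimes U'_w-U_w\otimes U'_1\bigr).$$

The term $w=1$ vanishes, and the remaining product distributions have disjoint supports. The term $w=0$ puts mass $+1$ on words with a $0$ and no $1$, and mass $-1$ on words with a $1$ and no $0$. All other words in the support contain both symbols, and by (4) their total absolute mass is less than $2$. This proves properties 1 and 2 for $\phi_0$.

Finally, let $\Lambda=\operatorname{lcm}(1,\dots,\nu)$, which is less than $3^\nu$ [15]. Each $4i^2-1$ with $i\le s$ divides $\Lambda$. So does each $\binom\nu w$, because every prime power dividing it is at most $\nu$. The nonzero values of $\phi_0$ are $\pm\psi(w)/\bigl(\nu\binom\nu w\bigr)$ with $w\ne1$. Therefore $\phi=\nu\binom{2s}s\Lambda^2\phi_0$ is integer-valued, and $|\phi|\le\binom{2s}s\Lambda^2\le2^{2s+4\nu}\le2^{18s^2}$. ∎

*Proof of Theorem 3, part 2.* We distinguish repeated copies of a word by tags that order-$s$ multiplicities cannot detect.

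Let $T=24s^2$. Greedily choose $T$ vectors in $\mathbb F_2^{6s^2}$ such that any $s$ are linearly independent. This is possible because each step excludes at most $T^{s-1}<2^{6s^2}$ vectors. The matrix with these columns generates a binary code of length $T$ with at least $2^{18s^2}$ cosets. The cosets are disjoint and of equal size, and each is uniform on every $s$ coordinates. Write them as $O_1,O_2,\dots$, using the symbols $2$ and $3$.

Take codewords $\boldsymbol c,\boldsymbol c'$ at distance $d$, normalized as in Section I-C. Since $t<d$ and $32s^2\le2\ell\le2t-d+2$, we can define
$$\boldsymbol\pi=0^{d-t-1}\,1^{d-t-1}\,2^{\,2t-d+2-32s^2}\,0^{n-d},$$
where exponents denote repetition. With $\phi$ from Lemma 5, let
$$Z^\pm=\bigl\{(\boldsymbol x,\boldsymbol o,\boldsymbol\pi):\ \pm\phi(\boldsymbol x)>0,\ \ \boldsymbol o\in O_1\cup\dots\cup O_{|\phi(\boldsymbol x)|}\bigr\}\subseteq\Sigma^n .$$
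All cosets have the same order-$s$ multiplicities, and $\phi$ is $s$-null. Hence $Z^+$ and $Z^-$ have the same order-$s$ multiplicities, and in particular the same size.

The word $(\boldsymbol x,\boldsymbol o,\boldsymbol\pi)$ lies in $B_t(\boldsymbol c)$ exactly when $\boldsymbol x$ contains a $0$, and in $B_t(\boldsymbol c')$ exactly when $\boldsymbol x$ contains a $1$. Property 1 gives $Z^+\subseteq B_t(\boldsymbol c)$ and $Z^-\subseteq B_t(\boldsymbol c')$. Property 2 gives $|I\cap(Z^+\cup Z^-)|<|Z^+|$. So $R=I\setminus(Z^+\cup Z^-)$ satisfies
$$|Z^+|+|R|\ge N+1 .$$

On the other hand, $I$ contains $0^{d-t}1^{d-t}\boldsymbol z\,0^{n-d}$ for every $\boldsymbol z\in\Sigma^{2t-d}$. Since $2t-d\ge2$, we get
$$|Z^+|\le2^{32s^2}\le2^{2t-d+2}\le q^{2t-d}\le N .$$
Add the same $N+1-|Z^+|$ words of $R$ to $Z^+$ and to $Z^-$. The resulting sets lie in $B_t(\boldsymbol c)$ and $B_t(\boldsymbol c')$ respectively, have size $N+1$, and have the same order-$s$ multiplicities. ∎

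## Appendix

**Lemma 4.** *The sequence $(A_j)$ is two-step log-concave.*

*Proof.* Replace the factor $q-2$ in (1) by a real number $\lambda>0$, leaving $V$ unchanged. It suffices to treat this case, since $q=2$ follows by letting $\lambda\to0$. Write
$$A_j=d!\sum_b f(b)\,g(b-j)\,h(d+j-2b),$$
where $f(x)=V(t-d+x)/x!$, $g(x)=1/x!$ and $h(x)=\lambda^x/x!$ for $x\ge0$, and all three vanish for $x<0$.

The sequence $V$ is log-concave, since it consists of the partial sums of a log-concave sequence. Hence $f,g,h$ are log-concave with no internal zeros. For such a sequence, the product of the values at $u$ and $u'$, with $u+u'$ fixed, is a nonincreasing function of $|u-u'|$.

We first prove that
$$A_{j-1}A_{j+2}\le A_jA_{j+1}. \tag{5}$$
Expand both sides as sums over pairs $(b,b')$, and compare the terms with a fixed value $S=b+b'$. Index these terms by $x=b-b'\in S+2\mathbb Z$.

On both sides, the two arguments of $f$ sum to $S$, those of $g$ sum to $S-2j-1$, and those of $h$ sum to $2d+2j+1-2S$. The absolute differences of the arguments are

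- $|x|,\ |x+1|,\ |2x+1|$ on the right side of (5);
- $|x|,\ |x+3|,\ |2x+3|$ on the left side.

Let $\Phi_1(x),\Phi_2(x),\Phi_3(x)$ be the products of the two values of $f$, $g$ and $h$, respectively, on the right side. These are nonnegative and finitely supported. We must show that
$$\sum_x\Phi_1(x)\,\Phi_2(x+2)\,\Phi_3(-x-2)\le\sum_x\Phi_1(x)\,\Phi_2(x)\,\Phi_3(x). \tag{6}$$

List $S+2\mathbb Z$ as $0,-2,2,-4,4,\dots$ if $S$ is even, and as $-1,1,-3,3,\dots$ if $S$ is odd. Along either list, $|x|$, $|x+1|$ and $|2x+1|$ are all nondecreasing. So every level set $\{x:\Phi_i(x)>\theta\}$ is an initial segment of the list.

Now write $\Phi_i=\int_0^\infty\mathbf 1[\Phi_i>\theta_i]\,d\theta_i$ in (6). For fixed $\theta_1,\theta_2,\theta_3$, the right side counts the intersection of three nested sets, which is the smallest of them. The maps $x\mapsto x+2$ and $x\mapsto-x-2$ permute $S+2\mathbb Z$. Hence the left side counts the intersection of three sets of the same three sizes, which is no larger. This proves (6), and therefore (5).

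Finally, let $b_0=\max\{0,d-t\}$. The positive terms of (1) are those with $b\ge b_0$, $a\ge0$ and $a+b\le d$. Thus $A_j>0$ exactly on the interval $2b_0-d\le j\le d$. By (5), the ratio $A_{j-2}/A_j$ is nondecreasing on this interval. If $i\le j$ and $A_{i-2}A_j>0$, then both $i$ and $j$ lie in the interval, and so $A_{i-2}A_j\le A_iA_{j-2}$. If $A_{i-2}A_j=0$, this inequality is trivial. ∎
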